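# QUASI-CONVEXITY AND THE SIZE OF NECESSARY AND SUFFICIENT CONDITIONS IN OPTIMAL CONTROL PROBLEMS WITH BOUNDED CONTROLS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

This paper asks for which control systems global optimality can be characterized by finitely many adjoint variables. We consider the system

$$\dot x=f(t,x,u),\qquad u\in U,\qquad x(0)=x_0,\qquad 0\le t\le T,\tag{1.1}$$

with $U$ compact, and all problems of maximizing a continuous linear functional of the trajectory. Tagawa [13] calls a set *quasi-convex* when its closure contains its convex hull. He showed that the trajectories of $\dot x=A(t)x+b(u,t)$ form such a set, and deduced a maximum principle with convex state constraints which is sufficient as well as necessary. He also noted how rare such two-sided conditions are.

We prove a converse. We assume Lipschitz data, bounded trajectories, and a smoothness property of the Hamiltonian. The last assumption holds whenever $f=f_0(t,x)+G(t,x)b(u,t)$, with $f_0$ and $G$ of class $C^3$ and $G$ of full column rank. No controllability is assumed.

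In a condition made of differential equations, pointwise inequalities and boundary conditions, the parts of the problem before and after a time $\tau$ interact only through the values of the variables at $\tau$. If the trajectory set is quasi-convex, $n+1$ real numbers suffice for this purpose, and $O(\log(1/\varepsilon))$ bits certify optimality to accuracy $\varepsilon$. If it is not quasi-convex, the following hold at every $\tau$ in some interval.

- No necessary and sufficient condition passes only finitely many real numbers across $\tau$, if its sufficiency is Hölder stable under a mismatch of these numbers.
- Every condition, stable or not, needs at least $\varepsilon^{-1/C}$ bits to reach a small accuracy $\varepsilon$.
- Every convex control system with $N$ state variables misses the convex hull of the trajectories by at least $(N+2)^{-C}$.

These statements concern conditions and models which serve all linear functionals at once. A single problem may well have a short certificate. For systems on $\mathbb R^n$ with linear growth whose reachable sets have interior points, the favourable case occurs for every initial state exactly when the convexified system is Tagawa's.

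Sufficiency under convexity is classical; see [8], [10]. For general nonlinear systems there are necessary and sufficient conditions of dynamic programming type, in which the unknown is a function of the state [15]. Truncating them gives the moment relaxations of [7], and upper error bounds for such relaxations are studied in [11]. The closest impossibility results known to us concern Koopman embeddings [5], [12], where a lifted state must obey a linear equation driven by the original control. Our models need only reproduce the convex hull of the trajectories, and may use other controls and arbitrary convex constraints. We know of no earlier lower bound for optimality conditions of unrestricted form.

Several ideas are borrowed. The crossing argument of Section 4 is the fooling set method of communication complexity [6], a subject linked to convex lifts in [17] and to continuous optimization in [14]. The splicing property of a state is that of [16]. The link between Riccati blow-up and loss of smoothness of value functions is treated in [3]. The passage from differentiability to convexity imitates the theory of Chebyshev sets [1].

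Section 2 contains the definitions and preliminary lemmas. In Section 3 we show that any failure of quasi-convexity produces arbitrarily many nearly optimal trajectories, each recognizable both from its past and from its future. Section 4 derives the results above.

## § 2. Preliminaries.

Let $I=[0,T]$ and let $X=C(I;\mathbb R^n)$ carry the uniform norm. Let $\Omega\subset\mathbb R^n$ be an open set containing $x_0$, let $U$ be a compact metric space, and let $f$ be continuous on $I\times\Omega\times U$. Fix a smooth probability density $\gamma$ on $\mathbb R^n$ which is positive exactly on the open unit ball. Put

$$F(t,x)=\operatorname{co}f(t,x,U),\qquad H(t,x,p)=\max_{v\in F(t,x)}p\cdot v,\qquad \bar H(t,x,p)=\int H(t,x,p+q)\gamma(q)\,dq .$$

From now on a *trajectory* is a solution of $\dot x\in F(t,x)$. The following assumptions are in force throughout.

ASSUMPTION (A): $f$ is locally Lipschitz in $(t,x)$, uniformly in $u$, and the trajectories from $(0,x_0)$ remain in one compact subset of $\Omega$.

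ASSUMPTION (B): The partial derivatives of $\bar H$ in $(x,p)$ up to order three exist and are continuous in $(t,x,p)$.

Let $\mathcal T_0\subset X$ be the set of solutions of (1.1), and $\mathcal T$ the set of trajectories from $(0,x_0)$. The set $\mathcal T$ is compact, and by the Filippov–Ważewski theorem it is the closure of $\mathcal T_0$ (see [2]). Put

$$R(t)=\{x(t):x\in\mathcal T\},\qquad R=\{(t,\xi):\xi\in R(t)\}.$$

A trajectory starting in $R$ continues up to time $T$ and stays in $R$. Let $L\ge1$ bound $F$ and its Lipschitz constant, for the Hausdorff distance, on a neighborhood of $R$. The letter $C$ and the symbol $O(\cdot)$ refer to constants which depend only on the system and may change from line to line.

DEFINITION 2.1. (Tagawa [13]). A set $A$ is *quasi-convex* if $\operatorname{co}A\subset\bar A$.

Thus $\mathcal T_0$ is quasi-convex if and only if $\mathcal T$ is convex.

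DEFINITION 2.2. A *functional* is a continuous affine function $\ell$ on $X$, with norm $|\ell(0)|+\|\ell-\ell(0)\|_{X^*}$. Given $\tau\in(0,T)$, it is a *past* functional if it depends only on $x|_{[0,\tau]}$, and a *future* functional if it depends only on $x|_{[\tau,T]}$.

Every functional $\ell$ is a sum $\ell^-+\ell^+$ of a past and a future functional of no larger norm. If $q$ is a step function, $\int q\cdot\dot x\,dt$ is a finite combination of increments of $x$, and hence a functional.

DEFINITION 2.3. A *condition at $\tau$* is a family $(\mathcal P_\psi,\mathcal F_\psi)_{\psi\in\Psi}$ of sets of past and future functionals of norm at most 1. A pair $(\ell^-,\ell^+)$ of such functionals *passes* if it lies in some $\mathcal P_\psi\times\mathcal F_\psi$.

The condition is *necessary* if every pair with $\max_{\mathcal T}(\ell^-+\ell^+)=0$ passes. It is *$\varepsilon$-sufficient* if this maximum is at most $\varepsilon$ for every pair which passes. We denote by $\operatorname{bits}(\tau,\varepsilon)$ the least value of $\log_2|\Psi|$ among necessary, $\varepsilon$-sufficient conditions.

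A necessary condition is *of finite type* if $\Psi\subset\mathbb R^N$ for some $N$, and there is $\vartheta>0$ such that

$$\max_{\mathcal T}(\ell^-+\ell^+)\le C_\varrho|\psi-\psi'|^{\vartheta}\quad\text{for }\ell^-\in\mathcal P_\psi,\ \ell^+\in\mathcal F_{\psi'},\ |\psi|,|\psi'|\le\varrho ,\tag{2.1}$$

with a finite $C_\varrho$ for each $\varrho$.

To interpret this, normalize the reward so that the candidate trajectory earns 0. In a classical condition, $\psi$ lists the state, the adjoint variables, the constant multipliers and the accumulated reward at time $\tau$. The set $\mathcal P_\psi$ consists of those $\ell^-$ for which the requirements on $[0,\tau]$ can be met with these final values, and $\mathcal F_\psi$ is defined likewise.

For $\psi=\psi'$, inequality (2.1) is sufficiency. In general it says that sufficiency survives a small mismatch. Some such requirement is needed when real variables are counted, since one real number can encode a whole value function. None enters the definition of $\operatorname{bits}(\tau,\varepsilon)$.

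DEFINITION 2.4. A *convex model of order $N$ at $\tau$* is a non-empty convex set $\mathcal Y\subset X\times\mathbb R^N$ with the following property. If $(x,z),(x',z)\in\mathcal Y$, then the projection of $\mathcal Y$ to $X$ contains a path equal to $x$ on $[0,\tau]$ and to $x'$ on $[\tau,T]$. The *error* of the model is the Hausdorff distance from this projection to $\operatorname{co}\mathcal T$.

Any linear system with state $z(t)\in\mathbb R^N$, convex constraints on $(z(t),\dot z(t))$, $z(0)$ and $z(T)$, and a continuous linear output $x(t)$ gives such a model, namely $\mathcal Y=\{(x,z(\tau))\}$. Its controls may be unbounded. The error is the worst discrepancy in optimal value over linear functionals of norm 1.

LEMMA 2.1. *Assumption (B) holds in each of the following cases:*

*(a) $f=f_0(t,x)+G(t,x)b(u,t)$, where $f_0$ and $G$ are of class $C^3$, $G$ has full column rank, and $b$ is continuous;*

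*(b) the $x$-derivatives of $H$ up to order three exist and are continuous for $p\ne0$.*

PROOF. In case (b), these derivatives extend continuously to $p=0$ by homogeneity, and derivatives in $p$ fall on $\gamma$.

In case (a), the contribution of $f_0$ is of class $C^3$. Complete $G^{\mathsf T}$ locally, by constant rows, to an invertible matrix $M(t,x)$. Substituting $z=M(p+q)$ turns the remaining term into

$$\int\sigma(t,z)\,\gamma(M^{-1}z-p)\,|\det M|^{-1}dz,$$

where $\sigma$ is continuous and independent of $(x,p)$. Q. E. D.

LEMMA 2.2. *Let $(s,\xi)\in R$ and let $w$ be bounded and measurable. There is a trajectory from $(s,\xi)$ with $|\dot x-w|=\operatorname{dist}(w,F(t,x))$ almost everywhere. In particular, every trajectory from $(s,\xi')\in R$ is within $e^{LT}|\xi-\xi'|$ of a trajectory from $(s,\xi)$.*

PROOF. The point of $F(t,x)$ nearest to $w(t)$ is measurable in $t$ and continuous in $x$, so Carathéodory's existence theorem applies. The last assertion follows from Gronwall's inequality. Q. E. D.

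LEMMA 2.3. *Let $(s,\xi)\in R$ and $\rho>0$. There is a linear functional, depending only on $x|_{[0,s]}$, all of whose maximizers on $\mathcal T$ satisfy $|x(s)-\xi|<\rho$.*

PROOF. Call a member of a compact set of paths *extreme* if it is an extreme point of the closed convex hull. By Milman's theorem, all extreme points of the hull arise in this way. A path is extreme exactly when the Dirac mass is the only probability on the set with that barycenter (see [9]). Hence an extreme trajectory on $[0,t]$, followed by an extreme one among the trajectories on $[t,t+h]$ from its end point, is extreme on $[0,t+h]$.

Let $E(t)$ be the set of end points of extreme trajectories on $[0,t]$. Take $\bar x\in\mathcal T$ with $\bar x(s)=\xi$, and put $d(t)=\operatorname{dist}(\bar x(t),E(t))$. The function $d(t)-2Lt$ is non-increasing and $d(0)=0$, so $d(t)\le\int_0^td'$.

Fix $t$ such that $d'(t)$ exists and $\dot{\bar x}(t)\in F(t,\bar x(t))$. Choose $z\in\overline{E(t)}$ nearest to $\bar x(t)$, and $v\in F(t,z)$ with $|v-\dot{\bar x}(t)|\le Ld(t)$. Let $\varepsilon>0$. A compact convex set in $\mathbb R^n$ is the closed convex hull of its exposed points. So there are step functions $w,q$ on $[0,1]$ such that $|\int w-v|<\varepsilon$ and $w(\sigma)$ is the only point of $F(t,z)$ maximizing the scalar product with $q(\sigma)$.

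Choose $z_h\in E(t)$ with $|z_h-z|\le h^2$. Among the trajectories from $(t,z_h)$, the functional

$$\int_t^{t+h}q\Big(\frac{\sigma-t}{h}\Big)\cdot\dot y\,d\sigma$$

has an extreme maximizer $y_h$. By Lemma 2.2 the maximum is at least $h\int q\cdot w-O(h^2)$, while $\dot y_h$ is within $O(h)$ of $F(t,z)$. Therefore the mean of $\dot y_h$ on each step tends to the corresponding value of $w$, and $y_h(t+h)=z+h\int w+o(h)$. This point lies in $E(t+h)$, so $d'(t)\le Ld(t)+\varepsilon$. Since $\varepsilon$ is arbitrary, Gronwall's inequality gives $d=0$.

Thus some extreme trajectory on $[0,s]$ ends at distance less than $\rho$ from $\xi$. By Milman's theorem it lies outside the closed convex hull of the trajectories with $|x(s)-\xi|\ge\rho$. A separating functional has the required property. Q. E. D.

## § 3. Linear functionals on a trajectory set which is not quasi-convex.

In this section $\mathcal T$ is assumed not to be convex. We first find a smooth value function which is strictly convex in a direction influenced by the control. We then amplify this convexity until the value function resembles the square of one linear form.

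LEMMA 3.1. *There are $c\in C(I;\mathbb R^n)$, a point $(\bar t,\bar\xi)\in R$ with $\bar t<T$, and a function $V$ on a neighborhood of $R'=\{(t,\xi)\in R:t\ge\bar t\}$, such that $V,V_x,V_{xx}$ are of class $C^1$ and*

$$V_t+\bar H(t,x,V_x)+c(t)\cdot x=0\ \text{ on }R',\qquad V(T,\cdot)=0,\tag{3.1}$$

$$v\cdot V_{xx}(\bar t,\bar\xi)v>0\quad\text{for some }v\in F(\bar t,\bar\xi)-F(\bar t,\bar\xi).\tag{3.2}$$

PROOF. For a given $c$, consider the characteristic system

$$\dot x=\bar H_p(t,x,p),\qquad \dot p=-\bar H_x(t,x,p)-c(t).$$

We have $\bar H_p\in F$, and $|\bar H_x|\le L(1+|p|)$ on $R$. So the solution with data $(\xi,p)$ at time $s$ exists up to $T$ whenever $(s,\xi)\in R$. Denote its final costate by $\Pi(s,\xi,p)$. The zeros of $\Pi(s,\xi,\cdot)$ are bounded uniformly on $R$.

Call $(s,\xi)\in R$ *regular* if there is exactly one zero and $\Pi_p$ is invertible there. The regular points form a relatively open subset of $R$ containing all points with $s=T$. Near them the implicit function theorem gives a zero $P(s,\xi)$. By Assumption (B), both $P$ and $P_\xi=-\Pi_p^{-1}\Pi_\xi$ are of class $C^1$. Along the corresponding characteristic, put

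$$V(s,\xi)=\int_s^T(\bar H-p\cdot\dot x+c\cdot x)\,dt .$$

When $\xi$ and $c$ vary, the characteristic equations give

$$\delta V=p(s)\cdot\delta\xi+\int_s^T\delta c\cdot x\,dt .\tag{3.3}$$

Thus $V_x=P$. Differentiating $V$ along characteristics shows that (3.1) holds on any part $\{t\ge s\}$ of $R$ which consists of regular points.

*Some $c$ has a point which is not regular.* Suppose otherwise. Take $\bar x\in\operatorname{co}\mathcal T$ and continuous $c_1,\dots,c_m$, and put $Zx=(\int c_i\cdot x\,dt)_{i\le m}$. Let $g(\theta)$ be $V(0,x_0)$ for $c=\sum\theta_ic_i$. By (3.3), $g$ is of class $C^1$ and its gradient lies in $Z\mathcal T$.

Since $H\le\bar H+L$, integrating (3.1) along trajectories gives $\theta\cdot Zx\le g(\theta)+LT$ for $x\in\mathcal T$. So $g(\theta)-\theta\cdot Z\bar x$ is bounded below, and therefore has arbitrarily small gradients. Hence $Z\bar x\in Z\mathcal T$. The $c_i$ are arbitrary and $\mathcal T$ is compact, so $\bar x\in\mathcal T$. This contradicts non-convexity.

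Fix such a $c$. Let $(t^*,\xi^*)$ be a non-regular point with the largest possible time; then $t^*<T$. Approaching it along a trajectory which starts there, we see that $\Pi(t^*,\xi^*,\cdot)$ has a zero. Two non-degenerate zeros would both persist along this trajectory, which is impossible. So there is a degenerate zero.

Let $(x,p)$ be its characteristic, and put $Q(t)=V_{xx}(t,x(t))$ for $t>t^*$. The linearized system has a solution with $\delta x(t^*)=0$, $\delta p(t^*)\ne0$ and $\delta p(T)=0$. The last equality gives $\delta p=Q\,\delta x$ for $t>t^*$. Hence $Q$ is unbounded as $t\downarrow t^*$.

The linearized system also gives the Riccati equation

$$-\dot Q=\bar H_{xx}+\bar H_{xp}Q+Q\bar H_{px}+QKQ,\qquad Q(T)=0 .$$

Here $K=\bar H_{pp}\succeq0$, and its range lies in the span of $F(t,x(t))-F(t,x(t))$. Since $QKQ\succeq0$, variation of constants shows that $\tilde Q=Q+C_0\mathbf 1\succeq0$ for some constant $C_0$.

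Suppose that (3.2) fails at $(t,x(t))$ for all $t\in(t^*,T)$. Then $K^{1/2}\tilde QK^{1/2}\preceq C_0K$, and so

$$\|\tilde QK\tilde Q\|\le\|\tilde Q\|\,\|K^{1/2}\tilde QK^{1/2}\|\le C\|\tilde Q\| .$$

It follows that $\|\dot Q\|\le C(1+\|Q\|)$, so $Q$ is bounded. This is a contradiction. Q. E. D.

LEMMA 3.2. *Let $\bar t\le s<T$ and $0<\varepsilon<1$. There is a linear functional $\ell$ of norm $O(\varepsilon^{-n-1})$, depending only on $x|_{[s,T]}$, such that*

$$\max\{\ell(x):x\in\mathcal T,\ x(s)=\xi\}=V(s,\xi)+O(\varepsilon)\qquad\text{for all }\xi\in R(s).$$

PROOF. Divide the unit ball into $O(\varepsilon^{-n})$ pieces of diameter at most $\varepsilon$. Let $q$ be an $\varepsilon$-periodic step function which takes one value in each piece, during a fraction of the period equal to the $\gamma$-mass of that piece. Put $\ell(x)=\int_s^T(q\cdot\dot x+c\cdot x)\,dt$. By (3.1),

$$\ell(x)-V(s,\xi)=\int_s^T\big[(V_x+q)\cdot\dot x-\bar H(t,x,V_x)\big]dt\le\int_s^T\big[H(t,x,V_x+q)-\bar H(t,x,V_x)\big]dt .$$

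The curves $(t,x(t),V_x(t,x(t)))$ are uniformly Lipschitz. Freezing them on each period shows that the last integral is $O(\varepsilon)$ in absolute value.

Equality holds if $\dot x$ maximizes $(V_x+q)\cdot v$ over $v\in F(t,x)$. On each step of $q$ this is an upper semicontinuous inclusion with non-empty compact convex values, so it has a solution (see [2]). Q. E. D.

Over a short time the system resembles $\dot y\in W$, where $W$ is a compact convex subset of the ball of radius $L$. We now study this model. Let $\sigma_W$ be the support function of $W$, and put

$$E=\operatorname{span}(W-W),\qquad h(p)=\int\sigma_W(p+q)\gamma(q)\,dq,\qquad K(z)=D^2h(z)\succeq0 .$$

The derivatives of $h$ of orders 1, 2 and 3 are bounded by a constant $L_1\ge L$ independent of $W$.

The range of $K(z)$ lies in $E$, and the range of $K(0)$ equals $E$. Indeed, if $v\cdot K(0)v=0$, the non-negative measure $\partial_v^2\sigma_W$ vanishes in the open unit ball. Then $\sigma_W(v)+\sigma_W(-v)=0$, that is, $v\perp E$.

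For a continuous function $\varphi$ on $\mathbb R^n$ and a bounded measurable $q:[0,l]\to\mathbb R^n$, define

$$S_q\varphi(y)=\max_{w(\cdot)\in W}\Big\{\varphi\Big(y+\int_0^lw\Big)+\int_0^lq\cdot w\Big\}.$$

Composing such operators amounts to concatenating the functions $q$.

Let $Q$ be symmetric and write $K=K(z)$. The eigenvalues of $KQ$ are those of $K^{1/2}QK^{1/2}$; let $\lambda$ be the largest. For $s\ge0$ with $s\lambda<1$, put

$$\Gamma_{z,s}Q=Q(\mathbf 1-sKQ)^{-1}=Q+sQK^{1/2}(\mathbf 1-sK^{1/2}QK^{1/2})^{-1}K^{1/2}Q .\tag{3.4}$$

Then $\Gamma_{z,s}\Gamma_{z,s'}=\Gamma_{z,s+s'}$ where defined.

We say that $\varphi$ has *type $(y_0,r,M)$* if it is of class $C^2$ on the ball $|y-y_0|\le r$, with $D\varphi(y_0)=0$, $\|D^2\varphi(y_0)\|\le M$, and $D^2\varphi$ Lipschitz with constant $M/r$ on that ball. Put $\kappa=1/(24L_1)$.

LEMMA 3.3. *Let $\varphi$ have type $(y_0,r,M)$ and put $Q=D^2\varphi(y_0)$. Let $z\in\mathbb R^n$, $0<s\le\kappa/M$ and $M'\ge\max(M,\|\Gamma_{z,s}Q\|)$. Then there are $q$ and $y_1$, with $l\le r$, $|q|\le Mr(1+|z|)$ and $|y_1-y_0|\le r$, such that $S_q\varphi$ has type $(y_1,\kappa r,M')$ and has Hessian $\Gamma_{z,s}Q$ at $y_1$.*

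PROOF. Replacing $\varphi$ by $\varphi(y_0+r\,\cdot)/(Mr^2)$, $q$ by $q(r\,\cdot)/(Mr)$ and $s$ by $sM$, we may assume $y_0=0$ and $r=M=1$. Choose $q$ on $[0,s]$ with distribution $s\gamma(\cdot-z)$. Then

$$\max_w\int(p+q)\cdot w=sh(p+z).$$

On the unit ball we have $\|D^2\varphi\|\le2$. Put $\Xi(x)=sDh(D\varphi(x)+z)$ there. Then $|\Xi|\le1/4$, $\|D\Xi\|\le1/2$, and $D\Xi$ has Lipschitz constant at most $5/4$.

Let $|y|<1/2$, let $w$ be a maximizer for $S_q\varphi(y)$, and put $x=y+\int w$, so that $|x|<3/4$. The first-order condition says that $w$ maximizes $\int(D\varphi(x)+q)\cdot w$. Hence $\int w=\Xi(x)$, and $x$ is the unique solution $x(y)$ of $x=y+\Xi(x)$. The rule for differentiating a maximum now gives

$$DS_q\varphi(y)=D\varphi(x(y)),\qquad D^2S_q\varphi(y)=D^2\varphi(x(y))\big(\mathbf 1-D\Xi(x(y))\big)^{-1}.$$

The last expression has Lipschitz constant at most $24\le1/\kappa$. Take $y_1=-\Xi(0)$, for which $x(y_1)=0$. Q. E. D.

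LEMMA 3.4. *Suppose that $v\cdot Qv>0$ for some $v\in E$. Then finitely many operations (3.4) transform $Q$ into a matrix $Q'$ such that, for some $z$, the largest eigenvalue of $K(z)Q'$ is positive and simple.*

PROOF. Call $Q$ *good* if the conclusion holds. The good matrices form an open set, invariant under positive multiples.

Suppose that the largest eigenvalue $\lambda$ of $K(z)Q$ is positive, and let $\pi$ be the corresponding spectral projection of $K^{1/2}QK^{1/2}$. By (3.4),

$$(1-s\lambda)\,\Gamma_{z,s}Q=Q_\infty+O(1-s\lambda),\qquad Q_\infty=\lambda^{-1}QK^{1/2}\pi K^{1/2}Q ,\tag{3.5}$$

for $0\le s<1/\lambda$. So $Q$ is good if $Q_\infty$ is. The matrix $Q_\infty$ is positive semidefinite, and $K^{1/2}Q_\infty K^{1/2}=\lambda\pi$. Hence its rank is the multiplicity of $\lambda$, and it does not vanish on $E$.

Taking $z=0$, we reduce to the case $Q=Z^{\mathsf T}Z$, where $Z$ has $m$ independent rows and $ZE\ne\{0\}$. We use induction on $m$. For $m=1$, the matrix $Q$ is good with $z=0$.

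Let $m\ge2$. The non-zero eigenvalues of $K(z)Q$ are those of $ZK(z)Z^{\mathsf T}$. For $z=Z^{\mathsf T}y$, this matrix is the Hessian of $y\mapsto h(Z^{\mathsf T}y)$. A smooth function of at least two variables whose Hessian is everywhere a scalar matrix is a quadratic polynomial. Ours is Lipschitz, so it would then be affine, contrary to $ZK(0)Z^{\mathsf T}\ne0$. Hence for some $z$ the largest eigenvalue is positive and has multiplicity less than $m$. The corresponding $Q_\infty$ is good by induction. Q. E. D.

LEMMA 3.5. *There are a constant $C_0$ and a neighborhood of the pair $(F(\bar t,\bar\xi),V_{xx}(\bar t,\bar\xi))$ with the following property. Let $(W,Q)$ lie in this neighborhood, let $\varphi(y)=\frac12y\cdot Qy$, and let $0<\delta\le1/2$. Then there are a step function $q$ on $[0,l]$ with at most $\delta^{-C_0}$ steps, vectors $y_*,\zeta$, and numbers $\nu$, $\mu\ge\delta^{C_0}$ and $\rho\in[\delta^{C_0},1]$, such that $l,|q|,|y_*|,|\zeta|,|\nu|\le C_0$, the interval $\zeta\cdot W$ has length 1, and*

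$$|S_q\varphi(y_*+\rho y)-\nu-\mu(\zeta\cdot y)^2|\le\delta\mu\qquad\text{for }|y|\le3L .\tag{3.6}$$

PROOF. By (3.2), Lemma 3.4 applies to the given pair. Since $K(z)$ depends continuously on $W$, the same operations and the same final $z$ work for all nearby pairs. On a small neighborhood, all intermediate matrices are bounded by one constant $M$. The final eigenvalue $\lambda$ stays away from 0 and from the other eigenvalues. All estimates below are therefore uniform.

Split the operations into steps of length at most $\kappa/M$ and apply Lemma 3.3 to each. After a fixed number of steps we obtain a function $\varphi_0$ of type $(y_0,r_0,M)$ with Hessian $Q'$ at $y_0$.

For $Q'$ the limit in (3.5) has rank one and does not vanish on $E$. Write it as $2m\zeta\zeta^{\mathsf T}$, where $\zeta\cdot W$ has length 1. By continuity, $m$, $1/m$ and $|\zeta|$ are bounded. Choose $M_0\ge\max(M,\lambda)$ such that $\|\Gamma_{z,s}Q'\|\le M_0/(1-s\lambda)$ for $0\le s<1/\lambda$, and put

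$$\varepsilon_j=(1-\kappa\lambda/M_0)^j,\qquad s_j=(1-\varepsilon_j)/\lambda,\qquad M_j=M_0/\varepsilon_j,\qquad r_j=\kappa^jr_0 .$$

Then $s_{j+1}-s_j=\kappa/M_j$. Lemma 3.3 yields, inductively, functions $\varphi_j=S_{q_j}\varphi$ of type $(y_j,r_j,M_j)$ with Hessian $\Gamma_{z,s_j}Q'$ at $y_j$. Since $\sum r_j<\infty$ and $M_jr_j$ is bounded, the points $y_j$ and the lengths and values of the $q_j$ are bounded.

If $3L\rho\le r_j$, Taylor's formula and (3.5) give

$$\varphi_j(y_j+\rho y)-\varphi_j(y_j)=\frac{\rho^2}{\varepsilon_j}\Big[m(\zeta\cdot y)^2+O(\varepsilon_j+\rho/r_j)\Big]\qquad(|y|\le3L).$$

For a large constant $C_1$, take the first $j$ with $\varepsilon_j\le\delta/C_1$. Put $\rho=\delta r_j/C_1$, $\mu=m\rho^2/\varepsilon_j$, $y_*=y_j$ and $\nu=\varphi_j(y_j)$. Then (3.6) holds for $q_j$ with error $\delta\mu/2$. Since $j=O(\log(1/\delta))$, both $\rho$ and $\mu$ are bounded below by powers of $\delta$.

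Finally, round the values of $q_j$ to a grid of mesh $\delta\min(\mu,1)/C_2$. For large $C_2$ this changes $S_{q_j}\varphi$ by at most $\delta\mu/2$. For the rounded function only the measures of the level sets matter, because $W$ is convex. So each level set may be replaced by an interval. Q. E. D.

We can now construct the competing trajectories. Put $\eta=1/20$. Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, and let $|\cdot|_1$ denote the sum of the absolute values of the coordinates.

THEOREM 3.1. *Assume (A) and (B), and suppose that $\mathcal T_0$ is not quasi-convex. There are a non-empty open interval $J\subset I$ and a constant $C$ with the following property. For every $\tau\in J$ and $k\ge2$, there are a functional $\ell$, past functionals $\alpha=(\alpha_0,\dots,\alpha_k)$ and future functionals $\beta=(\beta_0,\dots,\beta_k)$, all of norm at most $k^C$, such that the sets*

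$$\mathcal C_j=\{x\in\mathcal T:\ |\alpha(x)-e_j|_1\le\eta,\ |\beta(x)-e_j|_1\le\eta\}\qquad(0\le j\le k)$$

*are non-empty and*

$$\big|\max_{\mathcal C_j}\ell\,\big|\le\eta\quad\text{for every }j,\tag{3.7}$$

$$\ell+|\alpha|_1+|\beta|_1\le-1\quad\text{on }\mathcal T\setminus\textstyle\bigcup_j\mathcal C_j .\tag{3.8}$$

PROOF. *Step 1: fixing the state before $\tau$.* Choose $\rho_0>0$ so small that $\bar t+2\rho_0<T$, that $V$ is defined on the box $|t-\bar t|,|\xi-\bar\xi|\le2\rho_0$, and that Lemma 3.5 applies to $(F,V_{xx})$ at every point of this box.

By Lemma 2.3 and compactness, there is a linear functional $\ell_0$, depending only on $x|_{[0,\bar t]}$, such that

$$\ell_0(x)<\max_{\mathcal T}\ell_0-\max_{x'\in\mathcal T}\|x'\|^2\quad\text{whenever }x\in\mathcal T,\ |x(\bar t)-\bar\xi|\ge\rho_0/2 .$$

Let $J$ be an open interval whose closure lies in $(\bar t,\bar t+\rho_0/(2L))$. For $\tau\in J$ and small $\delta>0$, put

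$$\Delta=\delta^{2C_0+1},\qquad s_0=\tau-\Delta,\qquad s_1=\tau+\Delta .$$

Let $\hat x$ maximize $\ell_0(x)+|x(s_0)|^2$ on $\mathcal T$, and put $\xi=\hat x(s_0)$. Then $|\xi-\bar\xi|\le\rho_0$. The functional $\ell_1(x)=\ell_0(x-\hat x)+2\xi\cdot(x(s_0)-\xi)$ depends only on $x|_{[0,s_0]}$ and satisfies

$$\ell_1(\hat x)=0,\qquad \ell_1(x)\le-|x(s_0)-\xi|^2\quad\text{on }\mathcal T.\tag{3.9}$$

*Step 2: producing a square after $\tau$.* Apply Lemma 3.5 to $W=F(s_0,\xi)$ and $Q=V_{xx}(s_0,\xi)$. Put $r=\Delta/\rho$ and $s_2=s_1+rl$. Note that $\Delta\le r\le\delta^{C_0+1}\le\delta\mu$. Let $\ell_2$ be given by Lemma 3.2 with $s=s_2$ and $\varepsilon=r^3$. Define $\ell_3$ by

$$\begin{aligned}r^2\mu\,\ell_3(x)={}&r\int_{s_1}^{s_2}q\Big(\frac{t-s_1}{r}\Big)\cdot\dot x\,dt+\ell_2(x)-V(s_2,\xi)\\&+\big(rQy_*-V_x(s_2,\xi)\big)\cdot\big(x(s_2)-\xi\big)+r^2\big(\varphi(y_*)-\nu\big).\end{aligned}$$

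Consider the trajectories from a point $x(s_1)=\xi+\Delta y\in R(s_1)$ with $|y|\le3L$. They have $x(s_2)=\xi+ry'$ with $y'$ bounded. By Lemma 3.2 and Taylor's formula, the terms following the integral, maximized over the continuations after $s_2$, sum to

$$r^2\big(\varphi(y_*+y')-\nu\big)+O(r^3).$$

On $[s_1,s_2]$ the velocity is within $O(r)$ of $W$. Conversely, by Lemma 2.2, every $W$-valued velocity can be followed to within $O(r)$. So the maximum of $r^2\mu\,\ell_3$ is $r^2\big(S_q\varphi(y_*+\rho y)-\nu\big)+O(r^3)$. By (3.6),

$$\max\{\ell_3(x):x\in\mathcal T,\ x(s_1)=\xi+\Delta y\}=(\zeta\cdot y)^2+O(\delta).\tag{3.10}$$

*Step 3: reduction to a function on a cube.* Write $\zeta\cdot W=[\omega,\omega+1]$. Divide each of $[s_0,\tau]$ and $[\tau,s_1]$ into $k$ equal parts. Let $a_i(x)+\omega$ and $b_i(x)+\omega$ be the means of $\zeta\cdot\dot x$ over their respective $i$-th parts. The $a_i$ are past functionals and the $b_i$ are future functionals. Put $A=\sum a_i$, $B=\sum b_i$ and

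$$\ell_4=k^2\ell_3-4k\omega(A+B)-4k^2\omega^2-\sum_{i=1}^k(4i-2)(a_i+b_i).$$

Call $x\in\mathcal T$ *near* if $|x(s_0)-\xi|\le\delta\Delta$. For such $x$, each $a_i$ and $b_i$ is within $O(\delta)$ of $[0,1]$. Moreover $y=(x(s_1)-\xi)/\Delta$ satisfies $|y|\le3L$ and $\zeta\cdot y=(A+B)/k+2\omega+O(\delta)$. By (3.10), the maximum of $\ell_4$ over the continuations of $x$ after $s_1$ is

$$-\Phi(a,b)+O(k^2\delta),\qquad\text{where}\quad\Phi(a,b)=\sum_{i=1}^k(4i-2)(a_i+b_i)-(A+B)^2 .\tag{3.11}$$

Expanding the squares gives

$$\Phi(a,b)=2D(a)+2D(b)+(A-B)^2,\qquad D(a)=\sum_ia_i(1-a_i)+2\sum_{i<j}(1-a_i)a_j .$$

Let $v_j\in\{0,1\}^k$ consist of $j$ ones followed by zeros, for $0\le j\le k$. On $[0,1]^{2k}$ we have $\Phi\ge0$ and $\Phi(v_j,v_j)=0$. We claim that, on this cube,

$$\Phi(a,b)<\tfrac14\quad\text{implies}\quad|a-v_j|_1+|b-v_j|_1\le\Phi(a,b)\ \text{ for some }j.\tag{3.12}$$

Indeed, rounding $a$ to a nearest vertex moves it by at most $2D(a)$. In the rounded vector no zero precedes a one, since that would give $D(a)\ge1/2$. So $a$ rounds to some $v_j$, and likewise $b$ rounds to some $v_{j'}$. Finally $|j-j'|\le|A-B|+1/4<1$, which proves (3.12).

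*Step 4: conclusion.* Put $a_0=b_0=1$, $a_{k+1}=b_{k+1}=0$ and

$$\alpha_j=a_j-a_{j+1},\qquad\beta_j=b_j-b_{j+1},\qquad \ell=\frac{24k}{\eta}\,\ell_4+M\ell_1,$$

where

$$M=(\delta\Delta)^{-2}\max_{\mathcal T}\Big(1+|\alpha|_1+|\beta|_1+\frac{24k}{\eta}|\ell_4|\Big).$$

The map $a\mapsto\alpha$ sends $v_j$ to $e_j$ and at most doubles $|\cdot|_1$-distances. Take $\delta=k^{-3}/C_1$ with $C_1$ large.

If $x$ is not near, (3.9) gives $\ell+|\alpha|_1+|\beta|_1\le-1$.

If $x$ is near, let $(a',b')$ be the point of the cube nearest to $(a,b)$. By (3.9) and (3.11),

$$\ell(x)\le-\frac{24k}{\eta}\Phi(a',b')+\eta\le\eta,\qquad|\alpha|_1+|\beta|_1\le4k .$$

If in addition $x$ lies in no $\mathcal C_j$, then (3.12) forces $\Phi(a',b')\ge\eta/4$, and so $\ell(x)\le-6k+\eta$. This proves (3.8) and the upper bound in (3.7).

For the lower bound, follow $\hat x$ up to $s_0$. Then use Lemma 2.2 to make $(a,b)=(v_j,v_j)$ up to $O(\delta)$ in each coordinate, and continue optimally after $s_1$. The resulting trajectory lies in $\mathcal C_j$ and has $\ell\ge-\eta$.

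Finally, $1/\Delta$, $1/r$, $1/\mu$ and the number of steps of $q$ are bounded by powers of $k$. So are, therefore, the norms of all the functionals constructed. Q. E. D.

## § 4. Applications to necessary and sufficient conditions.

We begin with the favourable case, which is ordinary convex duality.

THEOREM 4.1. *Assume (A), and let $\mathcal T_0$ be quasi-convex. Then, for every $\tau\in(0,T)$:*

*(a) there is a condition of finite type with $N=n+1$ and $\vartheta=1$;*

*(b) $\operatorname{bits}(\tau,\varepsilon)\le(n+1)\log_2(C/\varepsilon)$ for $0<\varepsilon<1$;*

*(c) there is a convex model of order $n$ with error 0.*

*Moreover, (d) every local maximum of a functional on $\mathcal T$ is global.*

PROOF. Assertions (c) and (d) are immediate, with $\mathcal Y=\{(x,x(\tau)):x\in\mathcal T\}$.

For an affine function $\psi$ on $\mathbb R^n$, define $\mathcal P_\psi$ by the inequality $\ell^-(x)\le\psi(x(\tau))$ on $\mathcal T$, and $\mathcal F_\psi$ by $\ell^+(x)\le-\psi(x(\tau))$ on $\mathcal T$. Then (2.1) holds with $\vartheta=1$.

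Suppose that $\max_{\mathcal T}(\ell^-+\ell^+)=0$, and put $V^\pm(\xi)=\max\{\ell^\pm(x):x\in\mathcal T,\ x(\tau)=\xi\}$. These functions are concave on $R(\tau)$. Since trajectories can be spliced, $V^-+V^+\le0$. By Lemma 2.2, $V^+$ has Lipschitz constant $e^{LT}$, so it extends to a concave function on $\mathbb R^n$ with the same constant.

Separation gives an affine $\psi$ with $V^-\le\psi$ on $R(\tau)$ and $\psi\le-V^+$ on $\mathbb R^n$. Thus the pair passes, which proves (a). The coefficients of this $\psi$ are bounded by a constant. Merging the $\psi$ which lie in one cell of a grid of mesh $\varepsilon/C$ proves (b). Q. E. D.

The following is the main result.

THEOREM 4.2. *Assume (A) and (B), and suppose that $\mathcal T_0$ is not quasi-convex. Then there are a non-empty open interval $J$ and a constant $C$ such that, for every $\tau\in J$:*

*(a) there is no condition of finite type at $\tau$;*

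*(b) $\operatorname{bits}(\tau,\varepsilon)\ge\varepsilon^{-1/C}$ for $0<\varepsilon\le2^{-C}$;*

*(c) every convex model of order $N$ at $\tau$ has error at least $(N+2)^{-C}$.*

*Moreover, (d) for every $k$ there is a continuous $c$ such that $\int_0^Tc\cdot x\,dt$ has more than $k$ different local maximum values on $\mathcal T$.*

PROOF. Take $J,\ell,\alpha,\beta$ from Theorem 3.1, and denote the constant there by $C'$. Write $\ell=\ell^-+\ell^+$ and $\Lambda=(2k+3)k^{C'}$. Choose $C$ so that $k^{-C}\le\eta/\Lambda$ for all $k\ge2$. For $\theta,\theta'\in[-1,1]^{k+1}$, put

$$m_j(\theta,\theta')=\max_{\mathcal C_j}(\ell+\theta\cdot\alpha-\theta'\cdot\beta).$$

This function is continuous, and by (3.7) it is within $3\eta$ of $\theta_j-\theta_j'$. Outside the sets $\mathcal C_j$, the functional being maximized is at most $-1$ on $\mathcal T$, by (3.8).

Let $\theta\in[-\frac12,\frac12]^{k+1}$ and $\sigma\in[0,\frac14]^{k+1}$. The map $\theta'\mapsto\theta'+m(\theta,\theta')-\sigma$ sends $[-1,1]^{k+1}$ into itself. By Brouwer's theorem there is $\theta'$ with

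$$m_j(\theta,\theta')=\sigma_j\qquad\text{for all }j.\tag{4.1}$$

For $\sigma=0$, choose one solution $\theta'=\Theta(\theta)$, and put

$$\ell^-_\theta=(\ell^-+\theta\cdot\alpha)/\Lambda,\qquad\ell^+_\theta=(\ell^+-\Theta(\theta)\cdot\beta)/\Lambda .$$

Both have norm at most 1, and $\max_{\mathcal T}(\ell^-_\theta+\ell^+_\theta)=0$. So, for any necessary condition, this pair passes with some index $\psi(\theta)$.

Take $\theta\ne\bar\theta$. After exchanging them if necessary, there is $j$ with $\theta_j-\bar\theta_j=|\theta-\bar\theta|_\infty$. By (4.1), $\ell^-_{\bar\theta}+\ell^+_{\bar\theta}$ vanishes at some $x\in\mathcal C_j$. At this trajectory,

$$(\ell^-_\theta+\ell^+_{\bar\theta})(x)=(\theta-\bar\theta)\cdot\alpha(x)/\Lambda\ \ge\ (1-\eta)\,|\theta-\bar\theta|_\infty/\Lambda .\tag{4.2}$$

(a) For a condition of finite type, (2.1) and (4.2) show that $\psi(\theta)\mapsto\theta$ is well defined and is Hölder continuous with exponent $\vartheta$ on bounded sets. So a cube of dimension $k+1$ is a countable union of Hölder images of subsets of $\mathbb R^N$. Comparing Hausdorff dimensions gives $k+1\le N/\vartheta$. This fails for large $k$.

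(b) Take $k=\lfloor\varepsilon^{-1/C}\rfloor$, so that $\varepsilon\le\eta/\Lambda$. By (4.2), a necessary and $\varepsilon$-sufficient condition assigns different indices to the $2^{k+1}$ vertices of $[-\frac12,\frac12]^{k+1}$. Hence $\operatorname{bits}(\tau,\varepsilon)\ge k+1$.

(c) Take $k=N+2$, and suppose that the error is less than $\eta/\Lambda$. For each $j$ choose $(x_j,z_j)\in\mathcal Y$ with $x_j$ within $\eta/\Lambda$ of a maximizer of $\ell$ on $\mathcal C_j$. Apply Radon's theorem to the $N+3$ points $(z_j,\ell^-(x_j))\in\mathbb R^{N+1}$. It gives a set $\Sigma$ of indices, a convex combination $(x',z)$ of the pairs indexed by $\Sigma$, and a convex combination $(x'',z)$ of the others, with the same $z$ and with $\ell^-(x')=\ell^-(x'')$.

The path $y$ equal to $x'$ before $\tau$ and to $x''$ after $\tau$ belongs to the projection of $\mathcal Y$. Put $\alpha_\Sigma=\sum_{j\in\Sigma}\alpha_j$ and $\beta_\Sigma=\sum_{j\in\Sigma}\beta_j$. Then

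$$\ell(y)=\ell(x'')\ge-2\eta,\qquad\alpha_\Sigma(y)=\alpha_\Sigma(x')\ge1-2\eta,\qquad\beta_\Sigma(y)=\beta_\Sigma(x'')\le2\eta .$$

So $\ell+\alpha_\Sigma-\beta_\Sigma$ is at least $1-6\eta$ at $y$. But this functional is at most $3\eta$ on $\mathcal T$ and has norm at most $\Lambda$, so it is at most $4\eta$ at $y$. This contradicts $\eta=1/20$.

(d) Solve (4.1) with $\theta=0$ and distinct numbers $\sigma_j$. On the compact set $\mathcal T$, the resulting functional is a uniform limit of functionals of the form $\int c\cdot x\,dt+\text{const}$ with $c$ continuous. A close approximant has distinct maxima on the sets $\mathcal C_j$, all larger than its values outside these sets. The $\mathcal C_j$ are closed and disjoint, so each of these maxima is a local maximum on $\mathcal T$. Q. E. D.

Under (A) and (B), each of the four assertions of Theorem 4.1 is therefore equivalent to quasi-convexity. For the systems of Lemma 2.1 (a), so is the sufficiency of the maximum principle itself.

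THEOREM 4.3. *Let $f$ be as in Lemma 2.1 (a), and assume (A). Pontryagin's maximum principle, with controls $w(t)\in\operatorname{co}b(U,t)$, is sufficient for maximizing $\int c\cdot x\,dt$ on $\mathcal T$ for every continuous $c$ if and only if $\mathcal T_0$ is quasi-convex.*

PROOF. Local maximizers satisfy the maximum principle, so Theorem 4.2 (d) gives the "only if" part.

Conversely, let $\mathcal T$ be convex, and let $(\bar x,\bar w)$ satisfy the maximum principle. That is, with $A(t)=\partial_x(f_0+G\bar w)(t,\bar x(t))$, we have $\dot p=-A^{\mathsf T}p-c$ and $p(T)=0$, and $\bar w$ maximizes $p\cdot G(t,\bar x)w$.

Let $\bar x+y\in\mathcal T$. For $0\le s\le1$, the trajectory $\bar x+sy$ has a control $w_s$. Since $G$ has a smooth left inverse, $w_s(t)$ is differentiable in $s$ for almost every $t$. Its derivative $w'$ at $s=0$ satisfies $\dot y=Ay+Gw'$ and $p\cdot Gw'\le0$. Integrating the derivative of $p\cdot y$ gives

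$$\int c\cdot y\,dt=\int p\cdot Gw'\,dt\le0 .$$

Q. E. D.

THEOREM 4.4. *Let $\Omega=\mathbb R^n$ and $|f|\le C(1+|x|)$. Assume (A) and (B), and suppose that $R(t)$ has interior points for every $x_0$ and every $t>0$. Then conditions of finite type exist for every $x_0$ and every $\tau$ if and only if*

$$\operatorname{co}f(t,x,U)=A(t)x+W(t)$$

*for some matrices $A(t)$ and compact convex sets $W(t)$.*

PROOF. By Theorems 4.1 and 4.2, such conditions exist exactly when $\mathcal T$ is convex for every $x_0$. This is clear for systems of the stated form.

Conversely, let $\mathcal T$ be convex and $0<t<T$. By Lemma 2.2, each $v\in F(t,\xi)$ with $\xi\in R(t)$ is the right derivative at $t$ of a trajectory through $\xi$. Taking convex combinations of such trajectories, we find that

$$R(t)\text{ is convex, and }H(t,\cdot,p)\text{ is concave on }R(t)\text{ for every }p.\tag{4.3}$$

Hence $\bar H_{xx}\preceq0$ on the interior of $R(t)$, and by continuity on all of $R(t)$. Every point belongs to $R(t)$ for some $x_0$, as one sees by solving (1.1) backwards. So $\bar H$ is concave in $x$ on $\mathbb R^n$, and so is $H(t,x,p)=\lim_{s\to\infty}\bar H(t,x,sp)/s$.

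The function $H(t,x,p)+H(t,x,-p)$ is non-negative and concave in $x$, hence constant in $x$. Therefore $H$ is affine in $x$, say $H(t,x,p)=a(t,p)\cdot x+H(t,0,p)$. Finally, $a(t,p)\cdot x=\lim_{s\to\infty}H(t,sx,p)/s$ is sublinear in $p$ for both $x$ and $-x$, so it is linear in $p$. This is the stated form, and it extends to $t=0$ and $t=T$ by continuity. Q. E. D.

REMARK 1: Property (4.3) is easy to test. It fails, for every initial state and every horizon, for the pendulum

$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1+u,\qquad|u|\le1,$$

and for the system $\dot x_1=u$, $\dot x_2=x_1^2$, $|u|\le1$. Theorem 4.2 applies to both.

REMARK 2: The boundedness of the controls cannot be dropped. Let $u$ range over $\mathbb R$ in the second system, with $x_0=0$. The midpoint of the solutions with first components $x_1\pm\sigma$ satisfies $\dot x_2=x_1^2+\sigma^2$. So the inequality $\dot x_2\ge x_1^2$ defines a convex model of order 2 with error 0, although the trajectory set is not quasi-convex.

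REMARK 3: Assumption (B) cannot be dropped either. Consider

$$\dot x_1=\chi_1(t)u_1,\qquad\dot x_2=\chi_2(t)x_1u_2,\qquad|u_1|,|u_2|\le1,\qquad x_0=0,$$

where $\chi_1,\chi_2$ are smooth, non-zero and supported in $[0,1]$ and $[1,2]$, respectively. Here $\mathcal T$ is not convex, but it is the union of two convex sets, distinguished by the sign of $x_1(1)$. Attach to the path $sx^++(1-s)x^-$, with $x^\pm$ in these two sets, the state $(s,\,sx^+(\tau),\,(1-s)x^-(\tau))$. This gives a convex model of order 5 with error 0.

REMARK 4: A power of $1/\varepsilon$ is the right kind of growth in Theorem 4.2 (b). Trajectories are Lipschitz, so a past functional is determined on $\mathcal T$, to within $\varepsilon/2$, by $O(1/\varepsilon)$ rounded coefficients. Hence $\operatorname{bits}(\tau,\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$ in all cases. We have not determined the best exponent.
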